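\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks,breaklinks=true]{hyperref}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\IEEEoverridecommandlockouts

\newcommand{\name}{\textsf{Counterflow}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
Counterflow: Lipschitz Enforcement of Smooth Nonlinear Constraints\\
in Neural Networks under the P\L{} Condition
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A layer that enforces input-dependent constraints on a neural network should not make the network arbitrarily sensitive to its input. Standard layers can do so even for well-conditioned constraints. The Euclidean projection need not be Lipschitz, and we show that the Lipschitz constant of HardNet++ can diverge with its depth. We introduce \name, an explicit layer that removes this conflict. We assume that the inputs form a closed convex set, that the constraints have a bounded Lipschitz Jacobian, and that the violation energy satisfies the Polyak--\L{}ojasiewicz (P\L) condition near feasibility, uniformly in the input. The feasible sets may be nonconvex, and no constraint qualification is needed. The layer leaves feasible outputs unchanged, and reduces any raw violation of at most $R$ to a tolerance $\delta$ in $O(\log^3(1/\delta))$ steps. Its Lipschitz bound depends on $R$ and the regularity constants, but not on $\delta$, the dimensions, or the number of constraints. A limiting version is exactly feasible and obeys the same bound. When the input shifts the constraint bounds freely, the P\L{} condition is necessary for such a layer to exist, and our bound is optimal for every instance as $R\to0$. The proof holds in Hilbert spaces, where it yields Lipschitz selection theorems with sharp constants.
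\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Neural networks stand in for optimization solvers and feedback controllers in settings where a prediction is useful only if it is feasible. The feasible set usually moves with the input. Admissible controls depend on the state, and admissible dispatches depend on the load. A hard-constraint layer corrects the raw output of the network so that it follows this moving set.

The corrected output should also change at a controlled rate. A Lipschitz bound limits the gradients that pass through the layer in training, certifies robustness to measurement error, and gives a closed loop unique trajectories. This raises a basic question. Can general nonlinear constraints be enforced to arbitrary accuracy by a layer whose Lipschitz constant stays bounded?

For affine constraints with a fixed matrix of full row rank, the closed-form layer HardNet \cite{hardnet} achieves this. Layers that solve a projection problem \cite{optnet} do not in general. Robinson \cite{robinson} showed that a projection onto a smoothly varying polyhedron can fail to be Lipschitz, and Mestres et al.\ \cite{mestres} study the consequences for control. Nonlinear constraints are usually handled by iteration. DC3 \cite{dc3} and FSNet \cite{fsnet} descend on the violation, while HardNet++ \cite{hardnetpp} and SnareNet \cite{snarenet} use damped linearizations. Goertzen et al.\ \cite{hardnetpp} proved that HardNet++ converges exponentially under the Polyak--\L{}ojasiewicz (P\L) condition. Later work \cite{screened} bounds the distance from its output to a feasible target uniformly in depth. Neither guarantee compares the outputs at two different inputs.

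Known routes to continuity in the input need more structure or give less. Radial maps use a convex set with a known interior point \cite{radial}. The feasible set of a quadratic program can be reshaped so that its active constraints become independent \cite{reshaping}. For convex feasible sets, the Steiner point gives Lipschitz parametrizations \cite[Ch.~9]{aubin}, but the constants grow with the dimension, and it has no Lipschitz substitute in infinite dimensions \cite{przeslawski}. Dontchev's extension of the Bartle--Graves theorem \cite{dontchev} is dimension-free. It assumes metric regularity and provides a selection that is continuous, and calm at a reference point.

We answer the question affirmatively for smooth constraints under the P\L{} condition. Our layer, \name, lets each correction step act on its own copy of the input. The output travels forward through the steps while the copies travel backward. The analysis uses the classical principle that a cascade of passive elements is passive \cite{redheffer,willems}, and related reasoning has been used to certify Lipschitz equilibrium networks \cite{revay}. The new point is that such a cascade can also enforce the constraints. To our knowledge, even the existence of a Lipschitz layer was not known under our assumptions. The contributions are as follows.
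\begin{enumerate}
\item An explicit layer for convex input sets and constraints with a bounded Lipschitz Jacobian that satisfy a uniform P\L{} condition near feasibility. It reduces raw violations of at most $R$ to $\delta$ in $O(\log^3(1/\delta))$ steps, and to zero in a limit. Its Lipschitz bound is independent of $\delta$ and of all dimensions (Theorem~\ref{thm:main}).
\item Matching optimality results. If the input shifts the bounds freely, the P\L{} condition is necessary and our input constant is the best possible as $R\to0$ (Theorem~\ref{thm:converse}). If the feasible input--output pairs form a closed convex set, the best input constant equals the Lipschitz constant of the feasible set itself (Corollary~\ref{cor:convex}).
\item A two-variable example satisfying our assumptions, on which $K$ steps of HardNet++ have Lipschitz constant at least of order $\sqrt K$ and the limiting layer is not Lipschitz (Theorem~\ref{thm:example}).
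\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
Let $\hat y=f_\theta(x)\in\R^n$ be the raw output of a network whose input lies in a nonempty closed convex set $X\subseteq\R^p$. The feasible set at $x$ is
\begin{equation}
S(x):=\{y\in\R^n: c(x,y)\in B\},
\end{equation}
where $c:\R^p\times\R^n\to\R^m$ is continuously differentiable and $B$ is nonempty, closed and convex. The residual and the violation energy are
\[
r:=c-\proj_B(c),\qquad V:=\tfrac12\|r\|^2 .
\]
Constraints $b^l_x\le c_x(y)\le b^u_x$, as in \cite{hardnetpp}, are obtained by stacking $c_x(y)-b^u_x$ and $b^l_x-c_x(y)$ and taking $B$ to be the nonpositive orthant. This covers equalities and leaves $V$ unchanged. Other choices of $B$ give cone constraints and matrix inequalities.

Norms are Euclidean or spectral. The Jacobian of $c$ is $J=[J_x\ J_y]$, so that $\nabla V=J^\top r$. When two computations are compared, $\Delta$ denotes the difference between corresponding quantities.

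A \emph{layer} is a map $\Pi(x,\hat y)$ that returns $\hat y$ whenever $\hat y\in S(x)$. It is \emph{exact} at $(x,\hat y)$ if $\Pi(x,\hat y)\in S(x)$. We seek layers that are exact, or accurate to any given tolerance, and that satisfy
\begin{equation}\label{eq:lip}
\|\Delta\Pi\|^2\le\Lambda^2\bigl(\|\Delta\hat y\|^2+\kappa^2\|\Delta x\|^2\bigr)
\end{equation}
with $\Lambda$ and $\kappa$ independent of the tolerance. The model case is the orthogonal projection onto $\{y:Ay=x\}$, with $A$ of full row rank. It satisfies \eqref{eq:lip} with $\Lambda=1$ and $\kappa=1/\sigma_{\min}(A)$.

\section{Constrained Learning Methodology}
\subsection{Constraint Enforcement via Counterflowing Input Copies}
HardNet++ \cite{hardnetpp} repeats the update
\begin{equation}\label{eq:hnpp}
y_{k+1}=y_k-J_y^\top(J_yJ_y^\top+\varepsilon I)^{-1}r,
\end{equation}
with $J_y$ and $r$ evaluated at $(x,y_k)$. Every step reads the input afresh, so a perturbation of $x$ enters $K$ times in $K$ steps, and its effects can accumulate.

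We let the true input feed only the last step. Keep copies $x_1,\dots,x_{K-1}\in X$, and set $x_K=x$ and $y_0=\hat y$. A \emph{pass} computes, for $k=0,\dots,K-1$,
\begin{equation}\label{eq:pass}
\begin{aligned}
s_k&=\sat_{R_k}(r),\\
y_{k+1}&=y_k-hJ_y^\top s_k,\\
x_k^+&=\proj_X\bigl(x_{k+1}-(h/a_k)J_x^\top s_k\bigr).
\end{aligned}
\end{equation}
Here $r$, $J_x$ and $J_y$ are evaluated at $(x_{k+1},y_k)$, and $\sat_\varrho$ is the projection onto the ball of radius $\varrho$ about the origin. The pass returns $y_K$ and replaces $x_k$ by $x_k^+$ for $1\le k<K$. The value $x_0^+$ is discarded. The positive parameters $h$, $R_k$ and $a_k$ are fixed in Section~\ref{sec:guarantees}.

Thus step $k$ reduces the violation by moving both the output and a copy of the input. It hands the output to step $k+1$ and the used copy to step $k-1$. Apart from the saturation, the update of $y$ is the large-damping form of \eqref{eq:hnpp} with $h=1/\varepsilon$. A step needs one vector--Jacobian product and no linear solve.

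The layer has a depth $K\ge2$ and a tuning parameter $\tau\in(0,\frac12]$. Its value $\Pi_K(x,\hat y)$ is computed as follows.
\begin{enumerate}
\item Initialize every copy at $x$.
\item Run $K^2$ passes, each starting from $y_0=\hat y$.
\item Run $N=\lceil K^2/\tau\rceil$ further passes, and return the average of their outputs $y_K$.
\end{enumerate}
This is a fixed feed-forward computation with at most $2K^3/\tau$ steps. Nothing is stored between queries.

\subsection{Characterization via Descent and Ascent}
We will show that the copies converge to a unique \emph{equilibrium}, at which $x_k^+=x_k$ for $1\le k<K$. We write $\Pi_K^\star(x,\hat y)$ for the output of a pass at equilibrium.

The following calculation motivates the design and is not used in the proofs. Ignore the saturation and the projection, and take all $a_k$ equal to $a$. Read in the direction of increasing $k$, an equilibrium discretizes the boundary value problem
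\[
\dot y=-\nabla_yV,\quad \dot x=a^{-1}\nabla_xV,\quad y(0)=\hat y,\quad x(T)=x.
\]
This is descent in the output and \emph{ascent} in the input. If $V$ is convex, any two solutions satisfy
\[
\frac{d}{dt}\bigl(a\|\Delta x\|^2-\|\Delta y\|^2\bigr)
=2\langle\Delta\nabla V,(\Delta x,\Delta y)\rangle\ge0.
\]
Hence $\|\Delta y(T)\|^2\le\|\Delta\hat y\|^2+a\|\Delta x(T)\|^2$, however large $T$ is. Meanwhile $\dot V=a^{-1}\|\nabla_xV\|^2-\|\nabla_yV\|^2$. If $\|\nabla_xV\|\le\kappa\|\nabla_yV\|$ and $a>\kappa^2$, descent outweighs ascent and the violation still decreases.

Three features turn this calculation into a theorem for nonconvex constraints and finite computations. The shrinking radii $R_k$ make the effect of curvature summable. The growing weights $a_k$ absorb that effect and make a pass a strict contraction. The average transfers the Lipschitz bound to finitely many passes.

\subsection{Learning with Lipschitz Hard Constraints}
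Suppose a layer satisfies \eqref{eq:lip}. Wherever it is differentiable, it amplifies a gradient propagated back to the network by at most $\Lambda$. It also preserves approximation rates, since every feasible target $f$ satisfies
\[
\|\Pi(x,f_\theta(x))-f(x)\|\le\Lambda\|f_\theta(x)-f(x)\|.
\]
If $f_\theta$ is $\ell$-Lipschitz, the corrected model is $\Lambda\sqrt{\ell^2+\kappa^2}$-Lipschitz. Used as a feedback law for locally Lipschitz dynamics, it therefore gives unique trajectories while the state remains in $X$. None of these bounds deteriorates as the tolerance is tightened.

\section{Convergence and Sensitivity Guarantees}\label{sec:guarantees}
We use three assumptions, all on $X\times\R^n$.

\begin{assumption}\label{as:lip}
(Bounded Jacobian) There are $G,H>0$ with $\|J_y\|\le G$ and $\|J_x\|\le H$.
\end{assumption}

\begin{assumption}\label{as:pl}
(P\L{} Condition near Feasibility) There are $R>0$ and $\mu\in(0,G^2]$ such that
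\[
\|J_y^\top r\|^2\ge\mu\|r\|^2\quad\text{whenever }\|r\|\le4R.
\]
\end{assumption}

This is the P\L{} condition of \cite{hardnetpp} for feasible problems, with a constant that is uniform in the input. If it holds globally, as assumed there, then $R$ is arbitrary. The restricted form also admits obstacles, whose interiors contain critical points of $V$. Define
\[
\kappa:=H/\sqrt\mu,\qquad \|(x,y)\|_\kappa^2:=\kappa^2\|x\|^2+\|y\|^2 .
\]

\begin{assumption}\label{as:smooth}
(Lipschitz Jacobian) There is $\beta\ge0$ such that, for all points $z,z'$ and all directions $d$,
\[
\|(J(z)-J(z'))d\|\le\beta\|z-z'\|_\kappa\|d\|_\kappa .
\]
\end{assumption}

This holds when $c$ has bounded second derivatives. It replaces the smoothness of $V$ assumed in \cite{hardnetpp}, and on the region $\|r\|\le4R$ it is the stronger requirement.

Given $\tau\in(0,\frac12]$, set
\begin{equation}\label{eq:params}
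\begin{gathered}
L=2G^2+4\beta R,\qquad h=\tau/L,\\
\rho=1-\tau h\mu/2,\qquad R_k=4R\rho^k,\\
P_k=\prod_{l=0}^{k-1}(1+h\beta R_l)^2,\qquad
a_k=\frac{\kappa^2e^{\gamma_k}P_kP_{k+1}}{1-\tau},
\end{gathered}
\end{equation}
where $0=\gamma_0<\gamma_1<\dots<\gamma_{K-1}\le\tau$. The lemmas below hold for any such schedule. The finite layer $\Pi_K$ uses $\gamma_k=\tau k/K$. The exact layer uses $\gamma_k=\tau k/(k+1)$ and is defined by $\Pi_\infty:=\lim_{K\to\infty}\Pi_K^\star$. Note that $h\mu\le\frac14$ and
\begin{equation}\label{eq:sum}
\sum_{k\ge0}hR_k=\frac{8R}{\tau\mu},\qquad
1\le P_k\le P:=\exp\Bigl(\frac{16\beta R}{\tau\mu}\Bigr).
\end{equation}

The algorithm commutes with the rescaling $x\mapsto\kappa x$. In the lemmas and in the proof of Theorem~\ref{thm:main} we therefore take $\kappa=1$, so that $\|J_x\|\le\sqrt\mu$ and $a_k\ge1/(1-\tau)$.

We first recall the standard error bound implied by the P\L{} condition \cite{karimi}.

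\begin{lemma}\label{lem:eb}
If $\|r(x,\hat y)\|\le R$, there is $y^\star\in S(x)$ with $\|\hat y-y^\star\|\le\|r(x,\hat y)\|/\sqrt\mu$.
\end{lemma}
\begin{proof}
Follow $\dot y=-J_y^\top r$ from $\hat y$, with $x$ fixed. While $r\ne0$, we have $\frac{d}{dt}\|r\|=-\|J_y^\top r\|^2/\|r\|$. By Assumption~\ref{as:pl}, this is at most $-\mu\|r\|$ and at most $-\sqrt\mu\|\dot y\|$. The path therefore has length at most $\|r(x,\hat y)\|/\sqrt\mu$, and its limit is feasible.
\end{proof}

The saturated residual is itself a gradient. For $w\in\R^m$, put $d_B=\dist(w,B)$ and
\[
\phi_k(w)=\begin{cases}\frac12d_B^2,& d_B\le R_k,\\ R_kd_B-\frac12R_k^2,& d_B>R_k.\end{cases}
\]
This is the Moreau envelope of $R_k\dist(\cdot,B)$. Its gradient $\psi_k(w)=\sat_{R_k}(w-\proj_Bw)$ is therefore firmly nonexpansive \cite{bauschke}, that is,
\begin{equation}\label{eq:firm}
\langle\Delta\psi_k,\Delta w\rangle\ge\|\Delta\psi_k\|^2 .
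\end{equation}
Lemma~\ref{lem:step} uses this to show that a single step is almost nonexpansive.

\begin{lemma}\label{lem:step}
Any two executions of step $k$ in \eqref{eq:pass} satisfy
\begin{multline*}
\|\Delta y_{k+1}\|^2+a_k\|\Delta x_k^+\|^2\\
\le(1+h\beta R_k)^2\bigl(\|\Delta y_k\|^2+a_k\|\Delta x_{k+1}\|^2\bigr).
\end{multline*}
\end{lemma}
\begin{proof}
The projection onto $X$ is nonexpansive, so we may omit it. Use the coordinates $z=(\sqrt{a_k}\,x,y)$, and let $J$ denote the Jacobian in these coordinates. Since $a_k\ge1$, it is $\beta$-Lipschitz and $\|J\|^2\le G^2+\mu\le2G^2$. The step is
\[
T(z)=z-hJ(z)^\top\psi_k(c(z)).
\]
Let $z'=z+d$, $w=c(z)+J(z)d$ and $q=\psi_k(w)-\psi_k(c(z))$. Then
\begin{align*}
T(z')-T(z)={}&\bigl[d-hJ(z)^\top q\bigr]\\
&-h\bigl(J(z')-J(z)\bigr)^\top\psi_k(c(z'))\\
&-hJ(z)^\top\bigl(\psi_k(c(z'))-\psi_k(w)\bigr).
\end{align*}
By \eqref{eq:firm}, the squared norm of the first term is at most
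\[
\|d\|^2-h(2-2hG^2)\|q\|^2\le\|d\|^2 .
\]
The second term has norm at most $h\beta R_k\|d\|$. The third has norm at most $hG\beta\|d\|^2$, because $\|c(z')-w\|\le\frac\beta2\|d\|^2$. Apply these bounds to $M$ equal pieces of the segment from $z$ to $z'$, which stays in the domain since $X$ is convex. As $M\to\infty$, the sum of the quadratic terms vanishes, leaving $\|T(z')-T(z)\|\le(1+h\beta R_k)\|d\|$.
\end{proof}

The weights $a_k$ are chosen so that these inequalities telescope over a pass. Define
\[
\omega_k=\frac{e^{\gamma_{k-1}}P_k}{1-\tau}\le\Omega:=\frac{e^\tau P}{1-\tau}\qquad(1\le k\le K),
\]
and let $\lambda=\min_{1\le k<K}(\gamma_k-\gamma_{k-1})>0$. We measure the difference between two sets of copies by
\[
E=\sum_{k=1}^{K-1}\omega_k\|\Delta x_k\|^2,
\]
and write $E^+$ for its value after a pass.

\begin{lemma}\label{lem:energy}
Any two passes, with arbitrary data $(x,\hat y)$ and arbitrary copies, satisfy
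\begin{multline}\label{eq:energy}
P^{-1}\|\Delta y_K\|^2+\|\Delta x_0^+\|^2+e^\lambda E^+\\
\le E+\|\Delta\hat y\|^2+\Omega\|\Delta x\|^2 .
\end{multline}
Consequently, every $(x,\hat y)$ has a unique equilibrium, and
\begin{equation}\label{eq:eqlip}
\|\Delta\Pi_K^\star\|^2\le P\Omega\bigl(\|\Delta\hat y\|^2+\|\Delta x\|^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Dividing the inequality of Lemma~\ref{lem:step} by $P_{k+1}$ gives
\begin{multline*}
\frac{\|\Delta y_{k+1}\|^2}{P_{k+1}}+\frac{a_k}{P_{k+1}}\|\Delta x_k^+\|^2\\
\le\frac{\|\Delta y_k\|^2}{P_k}+\frac{a_k}{P_k}\|\Delta x_{k+1}\|^2 .
\end{multline*}
By \eqref{eq:params}, we have $a_k/P_k=\omega_{k+1}$ and $a_0/P_1\ge1$. For $k\ge1$, we also have $a_k/P_{k+1}=e^{\gamma_k-\gamma_{k-1}}\omega_k\ge e^\lambda\omega_k$. Summing over $k=0,\dots,K-1$ proves \eqref{eq:energy}.

For equal data, \eqref{eq:energy} gives $E^+\le e^{-\lambda}E$. A pass is thus a strict contraction of the complete space $X^{K-1}$ and has a unique fixed point. For two equilibria, $E^+=E$, and \eqref{eq:energy} gives \eqref{eq:eqlip}.
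\end{proof}

The earlier steps correct the output for perturbed inputs. Lemma~\ref{lem:decay} shows that the violation at the true input nevertheless decays exponentially.

\begin{lemma}\label{lem:decay}
Let $\nu:=\|r(x,\hat y)\|\le R$. Then
\[
\|r(x,\Pi_K^\star(x,\hat y))\|\le2\rho^K\nu,
\]
and the equilibrium copies satisfy
\[
E^\star:=\sum_{k=1}^{K-1}\omega_k\|x_k-x\|^2\le\frac{\nu^2}{\lambda\mu}.
\]
\end{lemma}
\begin{proof}
Put $x_0:=x_0^+$, and take $y^\star$ from Lemma~\ref{lem:eb}. For the data $(x,y^\star)$, a pass with all copies equal to $x$ moves nothing. Comparing it with our equilibrium in \eqref{eq:energy} yields
\[
\|x_0-x\|^2+(e^\lambda-1)E^\star\le\|\hat y-y^\star\|^2\le\nu^2/\mu .
\]
This proves the bound on $E^\star$.

Let $\nu_k=\|r(x_k,y_k)\|$ and $\tilde\nu_k=\|r(x_{k+1},y_k)\|$. Since $\|r\|$ is $\sqrt\mu$-Lipschitz in the input, the last display gives $\nu_0\le2\nu$. We prove $\nu_k\le2\rho^k\nu$ by induction.

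Suppose this holds for some $k<K$, so that $\nu_k\le R_k/2$. Because $x_{k+1}\in X$, the equilibrium equations give $\|x_{k+1}-x_k\|\le(1-\tau)h\sqrt\mu\|s_k\|$. Hence
\[
\tilde\nu_k\le\nu_k+(1-\tau)h\mu\|s_k\| .
\]
Since $\|s_k\|\le R_k$ and $h\mu\le\frac14$, we obtain $\tilde\nu_k\le R_k$. The saturation is therefore inactive, so $\|s_k\|=\tilde\nu_k$ and
\begin{equation}\label{eq:ascent}
\tilde\nu_k\le\frac{\nu_k}{1-(1-\tau)h\mu}.
\end{equation}

The gradient of $U(y)=\phi_k(c(x_{k+1},y))$ has Lipschitz constant at most $G^2+\beta R_k\le L$. The quadratic upper bound for $U$, the identity $hL=\tau$, and Assumption~\ref{as:pl} give
\begin{align*}
U(y_{k+1})&\le\tfrac12\tilde\nu_k^2-(1-\tau/2)h\|J_y^\top s_k\|^2\\
&\le\tfrac12\bigl(1-2(1-\tau/2)h\mu\bigr)\tilde\nu_k^2 .
\end{align*}
This is at most $\frac12R_k^2$, so $U(y_{k+1})=\frac12\nu_{k+1}^2$. Using $\sqrt{1-2t}\le1-t$ and \eqref{eq:ascent}, we conclude that
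\[
\nu_{k+1}\le\frac{1-(1-\tau/2)h\mu}{1-(1-\tau)h\mu}\,\nu_k\le\rho\,\nu_k .
\]
This completes the induction. Since $x_K=x$, the case $k=K$ is the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:lip}--\ref{as:smooth} hold. Let $\tau\in(0,\frac12]$ and
\[
\kappa=\frac{H}{\sqrt\mu},\qquad\Lambda=\exp\Bigl(2\tau+\frac{16\beta R}{\tau\mu}\Bigr).
\]
Then the limit $\Pi_\infty$ exists, and the following hold for every $K\in\{2,3,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item[(a)] $\Pi_K(x,\hat y)=\hat y$ whenever $\hat y\in S(x)$.
\item[(b)] On all of $X\times\R^n$,
\[
\|\Delta\Pi_K\|^2\le\Lambda^2\bigl(\|\Delta\hat y\|^2+\kappa^2\|\Delta x\|^2\bigr).
\]
\item[(c)] If $\|r(x,\hat y)\|\le R$, then
\[
\|r(x,\Pi_K(x,\hat y))\|\le\frac{2G\Lambda}{\tau\sqrt\mu}\,\rho^K\|r(x,\hat y)\|,
\]
where $\rho=1-\tau^2\mu/(2L)$. In particular, $\Pi_\infty(x,\hat y)\in S(x)$.
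\end{enumerate}
\end{theorem}
\begin{proof}
If $\hat y\in S(x)$ and all copies equal $x$, every residual in \eqref{eq:pass} vanishes. This proves (a) for $\Pi_K$ and $\Pi_K^\star$. Since $1/(1-\tau)\le e^{3\tau/2}$ for $\tau\le\frac12$, we also have
\begin{equation}\label{eq:const}
P\Omega(1+3\tau/2)\le P^2e^{4\tau}=\Lambda^2 .
\end{equation}

\emph{Sensitivity for finite $K$.} Run the algorithm on two data pairs, and let $D^2=\|\Delta\hat y\|^2+\|\Delta x\|^2$. Initially $E\le K\Omega D^2$. Write $y_K^{(j)}$ for the output of pass $j$, counting from $0$. Summing \eqref{eq:energy} over all $K^2+N$ passes gives
\[
\sum_j\|\Delta y_K^{(j)}\|^2\le P\Omega(K+K^2+N)D^2 .
\]
The layer averages $N$ of these outputs, and $K+K^2\le\frac32\tau N$. By Jensen's inequality,
\[
\|\Delta\Pi_K\|^2\le P\Omega(1+3\tau/2)D^2 .
\]
Together with \eqref{eq:const}, this is (b).

\emph{Violation for finite $K$.} Let $\nu=\|r(x,\hat y)\|\le R$, and compare the passes with the equilibrium for the same data. Initially $E=E^\star$, and each pass multiplies $E$ by at most $e^{-\lambda}$, where $\lambda=\tau/K$. For $j\ge K^2$, Lemmas~\ref{lem:energy} and~\ref{lem:decay} give
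\[
\|y_K^{(j)}-\Pi_K^\star\|^2\le\frac{PKe^{-\tau K}}{\tau\mu}\,\nu^2
\le\frac{\Lambda^2\rho^{2K}}{\tau^2\mu}\,\nu^2 .
\]
The second inequality uses $Ke^{-\tau K/2}\le1/\tau$ and $\rho\ge1-\tau/8\ge e^{-\tau/4}$. The average $\Pi_K$ obeys the same bound. Since $\|r\|$ is $G$-Lipschitz in $y$, Lemma~\ref{lem:decay} yields
\[
\|r(x,\Pi_K)\|\le\Bigl(2+\frac{G\Lambda}{\tau\sqrt\mu}\Bigr)\rho^K\nu .
\]
This implies (c), because $G\Lambda/(\tau\sqrt\mu)\ge2$.

\emph{The exact layer.} With $\gamma_k=\tau k/(k+1)$, the parameters of step $k$ do not depend on the depth. Consider the equilibrium of depth $K'>K$ for $(x,\hat y)$. Its first $K$ steps form the equilibrium of depth $K$ for $(x_K,\hat y)$, so $y_K=\Pi_K^\star(x_K,\hat y)$. Let $t_K=\sum_{k\ge K}hR_k$. The saturation gives
\[
\|x_K-x\|\le\sqrt\mu\,t_K,\qquad\|y_{K'}-y_K\|\le Gt_K .
\]
By \eqref{eq:eqlip} and \eqref{eq:const},
\[
\|\Pi_{K'}^\star(x,\hat y)-\Pi_K^\star(x,\hat y)\|\le(G+\Lambda\sqrt\mu)\,t_K .
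\]
Since $t_K\to0$, the maps $\Pi_K^\star$ converge uniformly. Their limit inherits (a), inherits (b) from \eqref{eq:eqlip}, and inherits (c) from Lemma~\ref{lem:decay}.
\end{proof}

By (c), a tolerance $\delta$ is reached once
\[
K\ge\frac{2L}{\tau^2\mu}\log\frac{2G\Lambda R}{\tau\sqrt\mu\,\delta},
\]
which takes $O(\log^3(1/\delta))$ steps in total. If $0<\beta R/\mu\le1/32$, the choice $\tau=\sqrt{8\beta R/\mu}$ gives $\Lambda\le\exp(12\sqrt{\beta R/\mu})$. If $\beta=0$, then $\Lambda=e^{2\tau}$ for every $R$. Near feasibility, nonlinear inequalities therefore admit almost the same bound as the linear equations of Section~\ref{sec:problem}.

Two observations widen the scope of the theorem. First, by \eqref{eq:sum}, every $y_k$ lies within $8GR/(\tau\mu)$ of $\hat y$, as does the path in Lemma~\ref{lem:eb}. The assumptions are therefore needed only on $X\times Y$, for a convex set $Y$ containing these balls around the raw outputs under consideration. Second, no step of the proof uses compactness or finite dimension. The theorem holds when $\R^p$, $\R^n$ and $\R^m$ are replaced by real Hilbert spaces. Together they give an implicit function theorem with no rank condition.

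\begin{corollary}\label{cor:ift}
In real Hilbert spaces, let $\bar y\in S(\bar x)$. Suppose that, near $(\bar x,\bar y)$, the map $c$ has a Lipschitz derivative and $\|J_y^\top r\|^2\ge\mu\|r\|^2$ with $\mu>0$. For every $\ell>\|J_x(\bar x,\bar y)\|/\sqrt\mu$, there is an $\ell$-Lipschitz map $f$, defined near $\bar x$, with $f(\bar x)=\bar y$ and $f(x)\in S(x)$.
\end{corollary}
\begin{proof}
Choose $H>\|J_x(\bar x,\bar y)\|$ and $\tau$ with $e^{2\tau}H/\sqrt\mu<\ell$. The assumptions hold on a product $X\times Y$ of small closed balls about $\bar x$ and $\bar y$. Take $R$ so small that $\Lambda\kappa\le\ell$ and $8GR/(\tau\mu)$ is less than the radius of $Y$. Then $f=\Pi_\infty(\cdot,\bar y)$ works for all $x\in X$ with $H\|x-\bar x\|\le R$.
\end{proof}

\section{Analytical Validation}\label{sec:validation}
We compare the guarantee first with the best possible layer, and then with existing layers on an example.

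\subsection{Comparison with the Best Possible Layer}
Suppose the input shifts the bounds freely, so that $H=1$ and $\kappa=1/\sqrt\mu$. Theorem~\ref{thm:converse} shows that, near feasibility, \name\ matches the input sensitivity of any exact layer, whatever the cost of that layer.

\begin{theorem}\label{thm:converse}
Let $X=\R^m$ and $c(x,y)=F(y)-x$, where $F$ has a bounded, $\beta$-Lipschitz Jacobian. Suppose some layer is exact and $\ell$-Lipschitz in $x$ on the region $\|r\|\le\bar R$, with $\ell,\bar R>0$. Then, on this region,
\[
\|J_y^\top r\|\ge\ell^{-1}\bigl(1-\tfrac12\beta\ell^2\|r\|\bigr)\|r\| .
\]
Consequently, for every $\ell'>\ell$, Theorem~\ref{thm:main} applies with some $R>0$ and $\tau$ for which $\Lambda\kappa\le\ell'$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the layer, and let $r=r(x,y)$. The point $y$ is feasible for the input $x+r$, so $\Pi(x+r,y)=y$. Hence $y^\star=\Pi(x,y)\in S(x)$ satisfies $\|y-y^\star\|\le\ell\|r\|$. Since $r$ is normal to $B$ at $\proj_Bc(x,y)$ and $c(x,y^\star)\in B$,
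\begin{equation}\label{eq:normal}
\|r\|^2\le\langle r,c(x,y)-c(x,y^\star)\rangle .
\end{equation}
Taylor's formula bounds the right side by $\ell\|r\|\|J_y^\top r\|+\frac12\beta\ell^2\|r\|^3$, which proves the inequality. For small $R$, Assumption~\ref{as:pl} thus holds with $\sqrt\mu=(1-2\beta\ell^2R)/\ell$, after enlarging $G$ if necessary. As $R\to0$, we have $\Lambda\kappa\to e^{2\tau}\ell$, which is less than $\ell'$ for small $\tau$.
\end{proof}

In the jointly convex case the optimal constant is attained, for all raw outputs and without smoothness. The result has the flavor of Kirszbraun's extension theorem. Ciosmak \cite{ciosmak} studied related extensions whose values are confined to translates of one convex set.

\begin{corollary}\label{cor:convex}
In real Hilbert spaces, let $X$ be closed and convex, and let $S$ be any set-valued map on $X$ with nonempty values and closed convex graph. For $\ell\ge0$, the following are equivalent.
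\begin{enumerate}
\item[(i)] $S$ is $\ell$-Lipschitz in the Hausdorff distance.
\item[(ii)] Some layer is exact everywhere and satisfies
\[
\|\Delta\Pi\|^2\le\|\Delta\hat y\|^2+\ell^2\|\Delta x\|^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (ii). If $y\in S(x)$, then $\Pi(x',y)\in S(x')$ lies within $\ell\|x-x'\|$ of $y=\Pi(x,y)$. This is (i).

Assume (i). For $\eta>0$, let $c(x,y)=(\eta x,y)$, and let $B$ be the image of the graph under $c$. Then $G=1$, $H=\eta$ and $\beta=0$. Write $\proj_Bc(x,y)=(\eta x',y')$, and let $y^\star$ be the point of $S(x)$ nearest to $y$. Then
\[
\|y-y^\star\|\le\|y-y'\|+\ell\|x-x'\|\le\sqrt{1+\ell^2/\eta^2}\,\|r\| .
\]
By \eqref{eq:normal}, $\|r\|^2\le\|J_y^\top r\|\|y-y^\star\|$. So Assumption~\ref{as:pl} holds for every $R$, with $\mu=\eta^2/(\eta^2+\ell^2)$. Theorem~\ref{thm:main} gives layers $\Pi_\infty$ with $\kappa^2=\ell^2+\eta^2$ and $\Lambda=e^{2\tau}$.

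Take $\eta=\tau=1/j$ and $R=j$ for $j\ge2$. These layers are uniformly Lipschitz and fix feasible outputs, so they are pointwise bounded. At each $(x,\hat y)$ they are exact for all large $j$, since $\|r\|\le\dist(\hat y,S(x))$. Take their pointwise weak limit along a free ultrafilter. It satisfies (ii), because closed convex sets are weakly closed and the norm is weakly lower semicontinuous.
\end{proof}

\subsection{Comparison with HardNet++ and the Projection}
The following example is in the spirit of Robinson's \cite{robinson}. Let $x=(\alpha,t)\in[-2,2]^2$ and $y=(u,v)\in\R^2$, and impose
\begin{equation}\label{eq:example}
v+g\le0,\quad v-g\le0,\qquad g:=\sin\alpha\sin u-t .
\end{equation}
Call the two residuals $r_+,r_-\ge0$. The second entry of $J_y^\top r$ is $r_++r_-\ge\|r\|$, so the P\L{} condition holds globally with $\mu=1$. Assumptions~\ref{as:lip} and~\ref{as:smooth} hold with $G=\beta=\sqrt2$ and $H=2$. Thus \name\ is $2\Lambda$-Lipschitz in the input at every depth.

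\begin{theorem}\label{thm:example}
Fix $\varepsilon>0$ and $\hat y=(0,v_0)$ with $v_0>0$. For the constraints \eqref{eq:example} and $K\ge\varepsilon/2$, the output of $K$ HardNet++ steps has Lipschitz constant at least $\sqrt{K/(2\varepsilon)}$ in $x$. Neither the limit of HardNet++ nor the Euclidean projection of $\hat y$ is Lipschitz on any neighborhood of $x=0$.
\end{theorem}
\begin{proof}
Let $\sigma=\sqrt{\varepsilon/(2K)}$ and $\alpha=\arcsin\sigma$. Since $J_y^\top J_y$ is diagonal, \eqref{eq:hnpp} reads
\begin{align*}
u_{k+1}&=u_k-\frac{\sigma\cos u_k}{\varepsilon+2\sigma^2\cos^2u_k}(r_+-r_-),\\
v_{k+1}&=v_k-\frac{r_++r_-}{\varepsilon+2}.
\end{align*}
At $t=0$ we have $u_k=0$ and $v_k=v_0(\varepsilon/(\varepsilon+2))^k>0$. For small $t$, both constraints are therefore violated during the first $K$ steps, and $r_+-r_-=2g$. The derivative $d_k=\partial u_k/\partial t$ at $t=0$ satisfies $d_0=0$ and
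\[
1-\sigma d_{k+1}=\frac{\varepsilon}{\varepsilon+2\sigma^2}(1-\sigma d_k).
\]
It follows that
\[
d_K=\frac{1-(1+1/K)^{-K}}{\sigma}\ge\frac1{2\sigma}=\sqrt{\frac{K}{2\varepsilon}} .
\]

Next let $0<t<\sigma$ and $u^\star=\arcsin(t/\sigma)$. If $0\le u_k\le u^\star$, then $g\le0$, and concavity of the sine gives
\[
0\le r_--r_+\le2|g|\le2\sigma\cos u_k\,(u^\star-u_k).
\]
Hence $u_k\le u_{k+1}\le u^\star$. The limit satisfies $u_\infty\ge u_K$, and it vanishes at $t=0$. Its difference quotients as $t\downarrow0$ therefore have lower limit at least $d_K$. As $K\to\infty$, this bound diverges while $\alpha\to0$.

Finally, the projection minimizes $u^2+(v_0+|g|)^2$ over $u$. Since $g=0$ at $u^\star$, every minimizer has $|u|\le u^\star$. For $-u^\star\le u<u^\star$, the objective exceeds its value at $u^\star$ by at least
\[
2(u^\star-u)(v_0\sigma\cos u^\star-u^\star),
\]
which is positive for small $t$. The first coordinate of the projection is then $\arcsin(t/\sigma)\ge t/\sigma$, and $1/\sigma$ is unbounded as $\alpha\to0$.
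\end{proof}

For plain gradient steps with $h<\frac12$, the factor $\varepsilon/(\varepsilon+2\sigma^2)$ becomes $1-2h\sigma^2$, and the choice $\sigma^2=1/(2hK)$ again gives growth of order $\sqrt K$. Dropping the linear solve from \eqref{eq:hnpp} is therefore not enough to obtain Theorem~\ref{thm:main}.

\section{Conclusion}
For smooth constraints on a convex input set that satisfy a uniform P\L{} condition, and for raw outputs of bounded violation, accuracy does not have to be paid for with sensitivity. \name\ reaches any tolerance, and exact feasibility in a limit, under a single dimension-free Lipschitz bound. Near feasibility, that bound is optimal when the input shifts the constraint bounds freely.

The results are theoretical, and we have not tested the layer in training. It uses bounds on $G$, $H$, $\mu$ and $\beta$, and its step count is cubic in $\log(1/\delta)$ where that of HardNet++ is linear. We do not know whether this overhead, or the exponential dependence of $\Lambda$ on large $\beta R/\mu$, is necessary. Combining the backward flow of input copies with lightly damped linearizations is a natural next step.

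\end{document}
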